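# The Gap Between Linear Threshold and Independent Cascade in Targeted Activation with Small Edge Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Targeted activation probability maximization asks for $k$ intermediate users who make a given target as likely as possible to be activated. With the same edge weights, its objective in the Targeted Linear Threshold (TLT) model is an upper bound on its objective in the Targeted Independent Cascade (TIC) model, and the former is used as a surrogate for the latter. We ask how loose this bound can be. Assume that the weights entering each user sum to at most 1 and that no weight exceeds $\delta$. We prove that the worst-case ratio of the two objectives is $(1/\delta)^{(1/6+o(1))k\delta}$ as $\delta\to0$ and $k\delta\to\infty$. On acyclic networks with $\delta\le1/16$, it is $\exp(\Theta(k\delta^{3/2}))$ up to a factor $O(1/\delta)$. Up to a shift of one in the budget, the same ratios give the worst-case loss from choosing the users optimally for the wrong model.**

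***Index Terms*—Online social networks, targeted activation probability, linear threshold, independent cascade, sandwich approximation.**

## I. Introduction

The Linear Threshold (LT) and Independent Cascade (IC) models [1] are the two standard descriptions of diffusion in a social network. Zhang, Guo, Yang, and Wu [2] adapted both to the Targeted Activation Probability Maximization (TAPM) problem. There, a start user tries to reach one target through a set $I$ of at most $k$ intermediate users. Let $f(I)$ and $h(I)$ be the activation probabilities of the target in the resulting TLT and TIC models. They showed that $h(I)\le f(I)$ and used $f$ as the upper bound in their sandwich algorithm for $h$. Their guarantee contains a factor $h(I)/f(I)$, and in their experiment the two values are close.

Consider a platform that knows the edge weights but not which model its users follow. It recommends the best users for one model. How much can it lose if the other model is the true one? One expects the models to agree when each single influence is weak. We determine how weak it must be, compared with the budget, for them to agree within a polynomial factor.

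Throughout, the weights entering each user sum to at most 1. Let $R(k,\delta)$ be the supremum of $f(I)/h(I)$ over sets of at most $k$ users in networks whose weights are at most $\delta$. Let $R_{\rm ac}(k,\delta)$ be the same supremum over acyclic networks. Our contributions are as follows.

1) For general networks, we find the exact leading constant. As $\delta\to0$ and $k\delta\to\infty$, at any relative speed,
$$\ln R(k,\delta)=\left(\tfrac16+o(1)\right)k\delta\ln\tfrac1\delta .$$
2) For acyclic networks, the order is different. There are absolute constants $c,C>0$ such that, for all $k$ and all $\delta\le1/16$,
$$\tfrac12\, e^{ck\delta^{3/2}}\le R_{\rm ac}(k,\delta)\le C\delta^{-1}e^{Ck\delta^{3/2}}.$$
3) For $\delta\le1/2$, the worst-case loss from optimizing the wrong model lies between $R(k-1,\delta)$ and $R(k,\delta)$, whichever model is the true one.

The constant $1/6$ is $1/2-1/3$. In a clique of $n$ users with weights $1/n$, one seed activates about $n^{1/2}$ users under LT and about $n^{1/3}$ under IC. Putting cliques in series multiplies these gaps. Our main work is to prove that no other network does better in the leading exponent.

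Section II reviews earlier work, and Section III gives the definitions. Section IV proves the upper bounds. Section V proves the lower bounds and applies the results to TAPM, and Section VI concludes. Table I lists the main notation.

**TABLE I: Main Notation**

| Variable | Description |
|---|---|
| $f,\ h$ | TLT and TIC objectives |
| $\delta,\ D$ | bound on the weights, and $D=1/\delta$ |
| $S,\ t$ | seed set and target |
| $P$ | weight matrix of the reversed network |
| $F,\ H$ | total path weight and connection probability |
| $\varphi,\ x$ | probability of reaching the sink, and $x=\ln\varphi$ |
| $Q,\ K$ | conditioned walk, and entrywise geometric mean of $P$ and $Q$ |
| $\Gamma_A$ | Green function of a matrix $A$ |

## II. Related Work

### A. Targeted Influence Maximization

Yang *et al.* [3] introduced the selection of intermediate users for one target. Chen *et al.* [4] proved that its IC version is NP-hard to approximate within $2^{n^{1-\varepsilon}}$ on general $n$-node graphs. Tong *et al.* [5] approximated a minimization version under LT. The closest work to ours is [2], which compares the two models through the inequality $h\le f$ and applies the sandwich strategy of Lu *et al.* [6]. We are not aware of an earlier sharp inequality in the reverse direction.

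### B. Bounds on Influence

LT activation probabilities are sums over paths [7]. Khim *et al.* [8] gave computable bounds on LT influence. For IC, Lemonnier *et al.* [9] gave spectral bounds and Abbe *et al.* [10] gave nonbacktracking bounds. These bound the spread in a given network, rather than the worst ratio between the models. Feng *et al.* [11] recently gave a fully polynomial randomized approximation scheme for two-terminal reliability, which evaluates $h(I)$ for a given $I$. He and Kempe [12] studied seed selection that is robust to the choice of model.

### C. Critical Random Structures

Both exponents for a single clique are known. The order $n^{1/2}$ is the critical susceptibility of self-avoiding walk on the complete graph [13], and it appears for LT in [14]. The order $n^{1/3}$ belongs to the critical random graph, and our short derivation of the upper estimate follows the martingale approach of [15]. Our acyclic example uses the time scale $n^{1/2}$ of the critical SIS epidemic [16].

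The upper bounds use standard tools: Doob's transform, loop erasure [17], Harris's inequality [18], and the bubble sums familiar from self-avoiding walk. Birthday bounds for mixing Markov chains appear in [19]. The version that we prove needs no mixing assumption.

## III. System Model and Definitions

### A. Targeted Activation Probability

A network is a directed graph without self-loops, with weights $w_{uv}\ge0$ such that $\sum_u w_{uv}\le1$ for every $v$. The seed set $S$ consists of the start node $s$ and its out-neighbors. The target $t$ lies outside $S$, and $I$ is a set of nodes outside $S\cup\{t\}$.

Initially $S$ is active, and only nodes of $I\cup\{t\}$ can become active later. In the TLT model, such a node becomes active when the weight of its active in-neighbors reaches an independent uniform threshold in $[0,1]$. In the TIC model, each active node $u$ has one independent chance $w_{uv}$ to activate $v$. The probabilities that $t$ becomes active are $f(I)$ and $h(I)$, respectively.

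*Definition 1:* A network is *$\delta$-bounded* if all its weights are at most $\delta$. We define $R(k,\delta)$ as the supremum of $f(I)/h(I)$ over $\delta$-bounded networks and sets with $|I|\le k$ and $f(I)>0$. Restricting to acyclic networks defines $R_{\rm ac}(k,\delta)$.

We assume $\delta\le1/2$ and write $D=1/\delta$.

### B. Path Representation

*Definition 2:* A *$\delta$-system* is a finite set $U$ with a nonnegative matrix $P$ that has zero diagonal, entries at most $\delta$, and row sums at most 1. Its edges are the positive entries. Each edge $(u,v)$ is *live* independently with probability $P(u,v)$.

The weight $P(\omega)$ of a walk $\omega$ is the product of its entries. A *path* is a walk without repeated nodes. Let $F(u,v)$ be the total weight of the paths from $u$ to $v$, and let $H(u,v)$ be the probability that one of them is live. The *$P$-walk* moves according to $P$ and is killed with the missing probability. Considering this walk shows that $F(u,v)\le1$.

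Given $I$, we take $U=S\cup I\cup\{t\}$. We put $P(u,v)=w_{vu}$ for $u\notin S$ and give the seeds zero rows. Let
$$\psi(u)=\sum_{a\in S}F(u,a),\qquad \theta(u)=\Pr[\text{a live path leads from }u\text{ to }S].$$
The live-edge descriptions of the models [1], [2], [7] give $f(I)=\psi(t)$ and $h(I)=\theta(t)$. Thus $h\le f$ is a union bound. We will use Harris's inequality [18]: increasing events of the live edges are positively correlated, and so are decreasing events.

### C. Property

*Lemma 1:* For all $u,v\in U$ and $y\notin S$,
$$F(u,v)\psi(v)\le\psi(u),\qquad \sum_{v}P(y,v)\theta(v)\le3\theta(y).$$

*Proof:* Take paths $\alpha$ from $u$ to $v$ and $\beta$ from $v$ to $S$. Let $y$ be the first node of $\alpha$ that lies on $\beta$. Following $\alpha$ up to $y$ and then $\beta$ gives a path $\gamma$ from $u$ to $S$. The unused part of $\beta$ starts at $v$ and meets $\gamma$ only at its last node $y$. For fixed $\gamma$, such parts have total weight at most 1, because they describe the first hit of $\gamma$ by the $P$-walk. For each of them, the possible unused parts of $\alpha$ have total weight at most $F(y,v)\le1$. Summing over $\gamma$ proves the first inequality.

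For the second, let $X$ be the set of nodes with a live path to $S$ that avoids $y$. It is independent of the edges leaving $y$. Since $1-e^{-a}\ge a/2$ on $[0,1]$, we have $\theta(y)\ge\frac12\sum_vP(y,v)\Pr[v\in X]$. Also $\theta(v)\le\Pr[v\in X]+\theta(y)$. Combining these gives the claim. ■

## IV. Our Proposed Bounds

We first bound $F/H$ in systems with $O(D)$ nodes and then join such systems together. Acyclic networks are treated last.

### A. The Conditioned Walk

A $\delta$-system is *rooted* at $z$ if $z$ has a zero row and every node has a path to $z$. Write $\Gamma_A=\sum_{j\ge0}A^j$, $\Gamma_A^+=\sum_{j\ge1}A^j$, and $\Gamma_A(u,J)=\sum_{v\in J}\Gamma_A(u,v)$. In a rooted system, define
$$\varphi(u)=\Gamma_P(u,z),\qquad Q(u,v)=P(u,v)\frac{\varphi(v)}{\varphi(u)},\qquad K(u,v)=\sqrt{P(u,v)Q(u,v)}.$$
The $Q$-walk is the $P$-walk conditioned to reach $z$. All three matrices have row sums at most 1. We call $x(u)=\ln\varphi(u)$ the *level* of $u$, and $d(u)=1-\sum_vK(u,v)$ its *defect*. Telescoping along walks gives
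$$\Gamma_K(u,v)=\Gamma_P(u,v)\,e^{(x(v)-x(u))/2}=\Gamma_Q(u,v)\,e^{(x(u)-x(v))/2}.\tag{1}$$
For each $A\in\{P,Q,K\}$, stopping at the first visit to $J$ gives
$$\Gamma_A(u,J)\le\max_{v\in J}\Gamma_A(v,J).\tag{2}$$

*Lemma 2:* In a rooted $\delta$-system, the following hold for every $u$.

(a) If $d\ge\rho$ on $J$, then $\Gamma_K(u,J)\le1/\rho$. If the levels of $J$ also lie in an interval of length $\ell$, then $\Gamma_P(u,J)$ and $\Gamma_Q(u,J)$ are at most $2(\ell+1)/\rho$.

(b) We have $d(u)\ge\frac12\big(1-\sum_vP(u,v)\big)$. If $0<\varepsilon<1$ and fewer than $(1-\varepsilon)D$ nodes have level within $\varepsilon$ of $x(u)$, then $d(u)\ge\varepsilon^3/32$.

(c) We have $\sum_v\Gamma_P^+(u,v)\Gamma_Q^+(u,v)\le\delta\,\Gamma_K(u,U)^2$.

*Proof:* (a) The first claim follows from $\sum_v\Gamma_K(u,v)d(v)=1$. For the second, divide $J$ into at most $\ell+1$ parts with levels in unit intervals. Apply (2) and then (1) to each part.

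(b) Since $d(z)=1$, assume $u\ne z$. Take one step of the $P$-walk from $u$. Let $Y=\varphi(v)/\varphi(u)$ if it moves to $v$, and $Y=0$ if it is killed. Then $\mathbb EY=1$, so
$$d(u)=1-\mathbb E\sqrt Y=\tfrac12\,\mathbb E(1-\sqrt Y)^2.$$
The event $Y=0$ gives the first claim. Under the second hypothesis, $Y\notin[e^{-\varepsilon},e^\varepsilon]$ with probability at least $\varepsilon$, and then $|1-\sqrt Y|\ge\varepsilon/4$.

(c) The sum equals $\|\Gamma_K^+(u,\cdot)\|_2^2$. We have $\Gamma_K^+(u,\cdot)=\sum_y\Gamma_K(u,y)K(y,\cdot)$ and $\|K(y,\cdot)\|_2^2=\sum_vP(y,v)Q(y,v)\le\delta$. The triangle inequality finishes the proof. ■

We recall the loop-erasure formula [17, Ch. 9]. Let $\gamma=(\gamma_0,\dots,\gamma_\ell)$ be a path from $t$ to $z$. The walks from $t$ to $z$ whose chronological loop erasure is $\gamma$ have total weight
$$P(\gamma)\prod_{i}\Gamma^{(i)}(\gamma_i,\gamma_i)=P(\gamma)\,\frac{\det(\mathrm{Id}-P_{U\setminus\gamma})}{\det(\mathrm{Id}-P)},\tag{3}$$
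where $\Gamma^{(i)}$ is the Green function after deleting $\gamma_0,\dots,\gamma_{i-1}$. The numerator is at most 1, because $-\ln\det(\mathrm{Id}-A)=\sum_{j\ge1}\operatorname{tr}(A^j)/j$. Hence
$$\varphi(t)\le F(t,z)/\det(\mathrm{Id}-P).\tag{4}$$

A *detour* of $\gamma$ is a path from $\gamma_i$ to $\gamma_j$, with $i<j$, that has no interior node on $\gamma$ and is not an edge of $\gamma$. Let $B(\gamma)$ be the total weight of all detours.

*Lemma 3:* In a rooted $\delta$-system, let $\gamma$ be the loop erasure of the $Q$-walk from $t$. Then
$$H(t,z)\ge\varphi(t)\exp\Big(-\mathbb E\Big[2B(\gamma)+\sum_{v\in\gamma}\ln\Gamma_P(v,v)\Big]\Big).$$

*Proof:* Any other path from $t$ to $z$ contains a detour of $\gamma$, beginning where it first leaves $\gamma$. So the events "$\gamma$ is live and none of its detours is live" are disjoint for different $\gamma$. Detours use no edge of $\gamma$, and each has weight at most $1/2$. Harris's inequality therefore gives
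$$H(t,z)\ge\sum_\gamma P(\gamma)e^{-2B(\gamma)}.$$
By (3), the loop erasure equals $\gamma$ with probability at most $P(\gamma)\prod_{v\in\gamma}\Gamma_P(v,v)/\varphi(t)$. Substitute this and apply Jensen's inequality. ■

### B. Systems with O(D) Nodes

In this subsection, $M\ge1$ and $0<\varepsilon\le1/10$ are fixed, and implied constants may depend on them. We take $D$ sufficiently large and put $T=\lceil D^{1/2+\varepsilon}\rceil$.

*Lemma 4:* In a $\delta$-system with $n\le MD$ nodes, the paths with $T$ edges from any given node have total weight at most $\exp(-D^\varepsilon)$.

*Proof:* Let $X_0,X_1,\dots$ be the $P$-walk from that node. Let $p_j=P(X_j,\cdot)$, with $p_j=0$ after killing. Let $E_j$ be the event that $X_0,\dots,X_j$ are distinct nodes and the walk has not been killed by time $j$. We must bound $\Pr[E_T]$.

On $E_j$, the conditional probability that $E_{j+1}$ fails is
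$$a_j=1-\|p_j\|_1+\sum_{i\le j}p_j(X_i).$$
Since $(1-a)e^a\le1$, the process $\mathbf 1_{E_j}\exp(\sum_{i<j}a_i)$ is a supermartingale. Thus
$$\Pr\Big[E_T\text{ and }\sum_{j<T}a_j\ge2D^\varepsilon\Big]\le e^{-2D^\varepsilon}.\tag{5}$$

Fix a node $y$. The conditional mean of $P(y,X_{i+1})\in[0,\delta]$ is $\langle P(y,\cdot),p_i\rangle$. By Azuma's inequality and a union bound, outside an event of probability $nTe^{-D/(2T)}$,
$$\sum_{i=1}^jP(y,X_i)\ge\sum_{i<j}\langle P(y,\cdot),p_i\rangle-D^{-1/2}\qquad\text{for all }y\in U,\ j<T.$$
Suppose that this and $E_T$ both hold, and put $m=\sum_{j<T}\|p_j\|_1$. If $m<T/2$, then $\sum_{j<T}a_j\ge T/2\ge2D^\varepsilon$. Otherwise, take $y=X_j$ and sum over $j$. Using $\|\sum_jp_j\|_2^2\ge m^2/n$ and $\|p_j\|_2^2\le\delta$, we get
$$\sum_{j<T}a_j\ge\frac12\Big(\frac{m^2}n-T\delta\Big)-TD^{-1/2}\ge\frac{D^{2\varepsilon}}{8M}-4D^\varepsilon\ge2D^\varepsilon .$$
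By (5), $\Pr[E_T]\le e^{-2D^\varepsilon}+nTe^{-D/(2T)}\le e^{-D^\varepsilon}$. ■

The next lemma produces the constant $1/6$. We lower the weights in the crowded parts of the system. Lowering them at rate about $D^{-1/2}$ costs little, because paths cannot stay there long. At rate about $D^{-1/3}$, detours become rare. Between these rates, the cost is about $D^{1/6}$ for every $D$ nodes.

*Lemma 5:* For every $M\ge1$ and $\eta>0$, there is $C\ge1$ with the following property. If $D$ is sufficiently large in terms of $M$ and $\eta$, then any two nodes $t,z$ of a $\delta$-system with $n\le MD$ nodes satisfy
$$F(t,z)\le C\,D^{(1/6+\eta)n\delta}\,H(t,z).$$

*Proof:* Assume $t\ne z$ and $F(t,z)>0$. Delete the edges leaving $z$ and the nodes that cannot reach $z$, so that the system is rooted. Choose $\varepsilon$ so small that $\kappa=e^{4\varepsilon}/(1-\varepsilon)$ satisfies $\kappa(1/6+\varepsilon)<1/6+\eta$. Put
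$$\Delta=\ln^2D,\qquad\sigma_0=1/T,\qquad\sigma_1=D^{-1/3}\ln D.$$

Let $P_0=e^{-\delta}P$, with levels $x_0$. Call a node $u\ne z$ *crowded* if at least $D/2$ nodes have $x_0$-level within $2\Delta$ of $x_0(u)$. Let $\mathcal C$ be the set of crowded nodes. A maximal family of crowded nodes with levels more than $4\Delta$ apart has at most $2M$ members. Hence the $x_0$-levels of $\mathcal C$ lie in at most $2M$ intervals of length $8\Delta$.

For $\sigma\ge0$, obtain $P_\sigma$ from $P_0$ by multiplying the crowded rows by $e^{-\sigma}$. A subscript $\sigma$ refers to this system. All its row sums are at most $e^{-\delta}$. By (2), every entry of $\Gamma_{P_\sigma}$ and $\Gamma_{Q_\sigma}$ is therefore at most $2D$, since their diagonals agree.

*Step 1: We show that $F(t,z)=O(\varphi_{\sigma_0}(t))$.* A path has at most $n$ edges, so $F(t,z)\le e^MF_0(t,z)$. Also $\operatorname{tr}(P_0^j)\le n\delta e^{-\delta(j-1)}$, so $-\ln\det(\mathrm{Id}-P_0)=O(\ln D)$. By (4), $\varphi_0(t)\le e^\Delta F_0(t,z)$.

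Consider the paths from $t$ to $z$ that have more than $T$ nodes with levels in one of the intervals. Let $u$ and $v$ be the first and last such nodes. The segment between them has at least $T$ edges. By Lemma 4, for fixed $u$ and $v$ these paths have total $P_0$-weight at most
$$\Gamma_{P_0}(t,u)\,e^{-D^\varepsilon}\varphi_0(v)\le e^{8\Delta-D^\varepsilon}\Gamma_{Q_0}(t,u)\,\varphi_0(t)\le2De^{9\Delta-D^\varepsilon}F_0(t,z).$$
Summing over the intervals and over $u,v$ gives at most $F_0(t,z)/2$. Every remaining path has at most $2MT$ crowded nodes. Therefore
$$\varphi_{\sigma_0}(t)\ge F_{\sigma_0}(t,z)\ge\tfrac12e^{-2M}F_0(t,z).$$

*Step 2: We compare $\varphi_{\sigma_0}$ with $\varphi_{\sigma_1}$.* Differentiating the sum over walks gives
$$-\frac{d}{d\sigma}x_\sigma(u)=\Gamma_{Q_\sigma}(u,\mathcal C).$$
Suppose for the moment that
$$x_0(v)-\Delta\le x_\sigma(v)\le x_0(v)\quad\text{for all }v.\tag{6}$$
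Call a node *flat* if at least $(1-\varepsilon)D$ nodes have $x_\sigma$-level within $\varepsilon$ of its own. The same packing argument covers the levels of the flat nodes by at most $n\delta/(1-\varepsilon)$ intervals of length $4\varepsilon$.

Let $J$ be the set of crowded nodes with levels in one of these intervals. At each crowded node, the $P_\sigma$-walk is killed with probability at least $1-e^{-\sigma-\delta}$. By (2) and (1),
$$\Gamma_{Q_\sigma}(u,J)\le e^{4\varepsilon}\max_{v\in J}\Gamma_{P_\sigma}(v,J)\le e^{4\varepsilon}\Big(1+\frac1{\sigma+\delta}\Big).$$
The crowded nodes that are not flat have defect at least $\varepsilon^3/32$, by Lemma 2(b). By (6), their levels lie in $2M$ intervals of length $9\Delta$. Lemma 2(a) bounds the expected number of visits to them by $O(\Delta)$. Thus, while (6) holds,
$$0\le-\frac{d}{d\sigma}x_\sigma(u)\le\frac{\kappa n\delta}{\sigma+\delta}+O(\Delta)\qquad\text{for all }u.\tag{7}$$
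The right side has integral $O(\ln D)<\Delta/2$ over $[0,\sigma_1]$. By continuity, (6) holds on this whole interval. Integrating (7) from $\sigma_0$ to $\sigma_1$ now gives
$$\frac{\varphi_{\sigma_0}(t)}{\varphi_{\sigma_1}(t)}=O\big((T\sigma_1)^{\kappa n\delta}\big)=O\big(D^{(1/6+\eta)n\delta}\big).$$

*Step 3: We show that $\varphi_{\sigma_1}(t)=O(H(t,z))$.* Lowering weights can only lower $H$. So we work in the system $P_{\sigma_1}$ and drop the subscript. The loop erasure is a subsequence of the walk. Hence Lemma 2(c) bounds the expectation in Lemma 3 by
$$\sum_u\Gamma_Q(t,u)\Big(2\delta\,\Gamma_K(u,U)^2+\Gamma_P^+(u,u)\Big).\tag{8}$$
It suffices to show that (8) is $O(1)$. The node $z$ contributes $2\delta$, so consider $u\ne z$.

Let $J_u=\{v:|x(v)-x(u)|\le\Delta\}$. If $u$ is not crowded, then (6) gives $|J_u|<D/2$, and Lemma 2(b) gives $d(u)\ge1/256$. If $u$ is crowded, then $d(u)\ge\sigma_1/4$. Hence $\Gamma_K(u,U)\le4/\sigma_1$ for every $u$. Moreover, (1) gives
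$$\Gamma_K(u,v)\le2De^{-|x(u)-x(v)|/2}.\tag{9}$$

A closed walk has the same weight under $P$ and $K$. By (9), the closed walks at $u$ that leave $J_u$ have total weight at most $4nD^2e^{-\Delta}\le\delta$. The nontrivial ones that stay in $J_u$ have total weight at most $\delta\,\Gamma_P(u,J_u)=O(\delta\Delta/\sigma_1)$. If $|J_u|<D/2$, they have total weight at most $\delta\sum_{j\ge0}2^{-j}=2\delta$.

Call $u$ *near* if $J_u$ contains a crowded node, and *far* otherwise. For far $u$, we have $\Gamma_P^+(u,u)\le3\delta$, and so $\Gamma_Q(t,u)\le2$. By Lemma 2(a) and (9),
$$\Gamma_K(u,U)\le256+2nDe^{-\Delta/2}\le257.$$
Thus the far nodes contribute $O(n\delta)=O(1)$ to (8).

The levels of the near nodes lie in $2M$ intervals of length $11\Delta$. By Lemma 2(a), the $Q$-walk visits them $O(\Delta/\sigma_1)$ times in expectation. They contribute
$$O\Big(\frac\Delta{\sigma_1}\Big(\frac\delta{\sigma_1^2}+\frac{\delta\Delta}{\sigma_1}\Big)\Big)=O\Big(\frac1{\ln D}\Big).$$
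Combining the three steps proves the lemma. ■

### C. General Networks

*Theorem 1:* For every $\varepsilon>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $k$,
$$R(k,\delta)\le D^{(1/6+\varepsilon)k\delta+2}.$$

*Proof:* Assume $\varepsilon\le1$. Apply Lemma 5 with $\eta=\varepsilon/2$ and $M=5/\eta$. Write $L=\lfloor MD\rfloor$ and $\Lambda(n)=CD^{(1/6+\eta)n\delta}$. Use the system of Section III-B, with the nodes that cannot reach $S$ removed.

We grow a set $A$ while maintaining $\theta\ge\rho\psi$ on $A$. Initially $A=S$ and $\rho=1$. Let $Z=U\setminus A$. For $u\in X\subseteq Z$ with $|X|\le L$, define
$$g_X(u)=\sum_{y\in X}F_X(u,y)\sum_{a\in A}P(y,a)\psi(a),$$
where the subscript $X$ denotes the subsystem on $X$. For each $y\in X$, Harris's inequality and Lemmas 5 and 1 give
$$\theta(u)\ge H_X(u,y)\theta(y)\ge\frac{F_X(u,y)}{\Lambda(|X|)}\cdot\frac\rho3\sum_{a\in A}P(y,a)\psi(a).$$
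Choosing the best $y$ yields
$$\theta(u)\ge\frac{\rho\,g_X(u)}{3L\,\Lambda(|X|)}.\tag{10}$$

Suppose first that $|Z|\le L$. Splitting each path at its first entry into $A$ shows that $\psi(u)\le g_Z(u)$. By (10), we may add all of $Z$ to $A$ after dividing $\rho$ by $3L\Lambda(|Z|)$. This ends the process.

Suppose next that $|Z|>L$. Let $\alpha(u)$ be the maximum of $g_X(u)/\psi(u)$ over the admissible sets $X$. List $Z$ as $u_1,u_2,\dots$ in nonincreasing order of $\alpha$, and put $X_0=\{u_1,\dots,u_{L-1}\}$. Split each path from $u_L$ to $S$ at its last node outside $X_0$ before it first enters $A$. By Lemma 1,
$$\psi(u_L)\le\sum_{j\ge L}F(u_L,u_j)\,g_{X_0\cup\{u_j\}}(u_j)\le\psi(u_L)\sum_{j\ge L}\alpha(u_j).$$
Since $\sum_{j\ge L}j^{-2}<1$, some $m\ge L$ has $\alpha(u_m)\ge m^{-2}$. By (10), we may add $u_1,\dots,u_m$ to $A$ after dividing $\rho$ by
$$3Lm^2\Lambda(L)\le\big(3L^3\Lambda(L)\big)^{m/L}\le D^{(1/6+2\eta)m\delta}.$$
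The first inequality holds because $\ln(cm^2)/m$ decreases for $m\ge3$ when $c\ge1$. The second holds because $3CL^3\le D^4$ and $L\ge4D/\eta$ for large $D$.

At most $k+1$ nodes are added in total. At the end,
$$1/\rho\le3LC\,D^{(1/6+\varepsilon)(k+1)\delta}\le D^{(1/6+\varepsilon)k\delta+2}.$$
The theorem follows from $\theta(t)\ge\rho\psi(t)$. ■

### D. Acyclic Networks

All implied constants in this subsection are absolute.

*Theorem 2:* There is a constant $C$ such that $R_{\rm ac}(k,\delta)\le CD\exp(Ck\delta^{3/2})$ for all $k$ and all $\delta\le1/16$.

*Proof:* Replace $S$ by one sink $z$. Give the edge $(u,z)$ weight $\delta b_u$, where $b_u$ is the total weight from $u$ to $S$. Call the resulting $\delta$-system $P^\circ$. Then $F^\circ(t,z)=\delta f(I)$. Also $H^\circ(t,z)\le h(I)$, since $u$ had a live edge to $S$ with probability at least $b_u/2$. Remove the nodes that cannot reach $z$. Number the rest $1,\dots,n$, so that edges go to larger numbers and $z=n\le k+2$.

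*Lowering the weights.* Let $\sigma=\sqrt\delta$. We define a rooted system $P$ backwards from $\varphi(z)=1$. At a node $u$, let $Q(u,\cdot)$ be the distribution proportional to $P^\circ(u,v)\varphi(v)$. Call $u$ *long* if this distribution has mass at least $1/2$ on $\{v\ge u+D/16\}$. All other nodes, including $z$, are *short*. Set $P(u,\cdot)=e^{-\sigma}P^\circ(u,\cdot)$ for long $u$, and $P(u,\cdot)=P^\circ(u,\cdot)$ for short $u$. Then put $\varphi(u)=\sum_vP(u,v)\varphi(v)$. These $\varphi$ and $Q$ are the ones associated with $P$ in Section IV-A.

Let $\nu$ count the long nodes visited by the $Q$-walk. Since $\sigma\le1/4$, we have $e^\sigma(1+e^{-4\sigma})/2\le1$. Backward induction then gives $\mathbb E_ue^{\sigma\nu}\le e^{64\sigma\delta(n-u)}$. Therefore
$$F^\circ(t,z)=\varphi(t)\,\mathbb E_te^{\sigma\nu}\le\varphi(t)e^{64n\delta^{3/2}},\qquad\mathbb E_t\nu\le64n\delta,\tag{11}$$
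where the last bound is Jensen's inequality.

A long node has defect at least $\sigma/4$. For short $u\ne z$, apply the Cauchy–Schwarz inequality separately below and above $u+D/16$. This gives $\sum_vK(u,v)\le\sqrt{1/16}+\sqrt{1/2}<0.96$. So short nodes have defect at least $1/25$, and all defects are $\Omega(\sigma)$.

There are no loops, and $H\le H^\circ$. By Lemma 3 and (11), it remains to prove that $\mathbb EB(\gamma)=O(n\delta^{3/2})$.

*Counting detours.* We have $\mathbb EB(\gamma)\le\sum_u\Gamma_Q(t,u)\beta(u)$, where
$$\beta(u)=\sum_{(\alpha,\alpha')}Q(\alpha)P(\alpha')=\sum_{(\alpha,\alpha')}K(\alpha)K(\alpha').$$
The sum is over ordered pairs of distinct paths from $u$ that have the same last node and disjoint interiors. Their next-to-last nodes $y$ and $y'$ differ. By symmetry, $\beta(u)$ is twice the sum over pairs with $y'>y$.

Put $\Delta=6\ln D$ and $J_u=\{v:|x(v)-x(u)|\le\Delta\}$. Let $\tau(u)$ be the total $P$-weight of the nontrivial paths from $u$ inside $J_u$.

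First consider pairs in which $\alpha'$ stays in $J_u$ up to $y'$. Fix that part of $\alpha'$. Then $\alpha$ is a $Q$-walk stopped at its first node beyond $y'$, and such walks have total $Q$-weight at most 1. The last edge of $\alpha'$ has weight at most $\delta$. These pairs therefore contribute at most $\delta\tau(u)$.

In the other pairs, $\alpha'$ leaves $J_u$. Apply (1) and Lemma 2(a) to each unit interval of levels outside $J_u$, using $Q$ above $x(u)$ and $P$ below it. This gives $\Gamma_K(u,U\setminus J_u)=O(e^{-\Delta/2}/\sigma)$. So the paths $\alpha'$ have total $K$-weight $O(e^{-\Delta/2}/\sigma^2)=O(\delta^2)$. For each $\alpha'$, the paths $\alpha$ have total $K$-weight at most 1. Hence
$$\beta(u)\le2\delta\tau(u)+O(\delta^2).\tag{12}$$

We need two bounds on $\tau(u)$. In expectation, the $P$-walk makes at most $2/\sigma$ visits to long nodes and $O(\Delta)$ visits to short nodes of $J_u$. Thus $\tau(u)=O(1/\sigma)$.

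We also have $\tau(u)=O(\delta|J_u|)$. If $|J_u|\le D/2$, this follows from a geometric series. Otherwise, divide $J_u$ into $O(\delta|J_u|)$ groups of at most $D/2$ consecutive members. Before leaving $J_u$, the walk makes at most two visits to each group in expectation, because it cannot return to a group that it has left.

Finally, sum (12) with the weights $\Gamma_Q(t,u)\le1$. The error terms give $O(n\delta^2)$. By (11), the long nodes give $O(n\delta\cdot\delta/\sigma)=O(n\delta^{3/2})$. For the short nodes, divide the levels into intervals of length $\Delta$. Each interval receives $O(\Delta)$ expected visits to short nodes, and each $J_u$ lies within three consecutive intervals. The short nodes therefore give $O(\Delta\delta^2n)=O(n\delta^{3/2})$. ■

The proofs of Theorems 1 and 2 use the bound $\delta$ only on edges between nodes of $I\cup\{t\}$. The edges leaving the seeds may be heavier.

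## V. Performance Analysis

### A. Tightness of the Bounds

Both constructions use the inequality
$$(1-y/n)^n\ge(1-y/2)^2=1-y+y^2/4\qquad(n\ge2,\ 0\le y\le1).\tag{13}$$

*Theorem 3:* For all $k$ and all $\delta\le1/4$, we have $R(k,\delta)\ge(D^{1/6}/24)^{\lfloor k\delta\rfloor}$.

*Proof:* Let $n=\lfloor D\rfloor$ and $m=\lfloor k\delta\rfloor$, and assume $m\ge1$. We describe the reversed network. The set $I$ consists of $m$ disjoint complete digraphs on $n$ nodes, each with one marked entry node. The target has an edge to the first entry. Every node of a clique has an edge to the next entry, or to a seed if the clique is the last one. All weights are $\delta$, so the row sums are at most 1.

Let $\chi_f$ be the total weight of the paths inside one clique that start at its entry. Let $\chi_h$ be the expected number of nodes of the clique reached from the entry by live paths. Then
$$f(I)=\delta(\delta\chi_f)^m,\qquad h(I)\le\delta(\delta\chi_h)^m.$$
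The paths with $\ell$ edges have total weight $\prod_{j=1}^\ell(n-j)\delta\ge1-\delta\ell(\ell+3)/2$. This is at least $1/2$ for $\ell\le\sqrt D/2$. Hence $\chi_f\ge\sqrt D/4$.

To bound $\chi_h$, raise the edge probabilities to $1/n$, and let $\xi$ be the number of nodes reached. Explore them one at a time. At step $j$, the number of discovered but unexplored nodes has drift at most $-j/n$. It starts at 1 and reaches 0 at step $\xi$. Optional stopping gives $\mathbb E\xi^2\le2n$.

Also, $\xi$ is dominated by the total size $\xi'$ of a branching process with $\mathrm{Bin}(n,1/n)$ offspring. Put $q=n^{-2/3}$ and $y=1-\mathbb E(1-q)^{\xi'}$. Then $1-y=(1-q)(1-y/n)^n$, so (13) gives $y\le2\sqrt q$. It follows that $\mathbb E\min(\xi,1/q)\le2y/q\le4n^{1/3}$. Therefore
$$\chi_h\le\mathbb E\min(\xi,1/q)+q\,\mathbb E\xi^2\le6n^{1/3},$$
and $\chi_f/\chi_h\ge D^{1/6}/24$. ■

*Theorem 4:* There is a constant $c>0$ such that $R_{\rm ac}(k,\delta)\ge\frac12\exp(ck\delta^{3/2})$ for all $k$ and all $\delta\le1/2$.

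*Proof:* Let $m=\lceil D\rceil$. Take a layer of $m$ seeds, then $\lfloor k/m\rfloor$ layers of $m$ intermediate nodes, and then $t$. Join consecutive layers completely with weights $1/m$. Under TLT every layer becomes fully active, so $f(I)=1$.

Let $q_j$ be the probability that a given node is joined by a live path to the layer $j$ steps away. Among the layers of size $m$, this is the same in both directions. Harris's inequality and (13) give
$$q_{j+1}\le1-(1-q_j/m)^m\le q_j-q_j^2/4,$$
so $q_j\le4/j$. By a union bound over the middle layer, a stretch of $2j$ steps is crossed with probability at most $mq_j^2$. For $j=\lceil6\sqrt m\rceil$, this is at most $1/2$. Disjoint stretches are independent, so $h(I)\le2^{-\lfloor k/(2jm)\rfloor}$. Since $jm=O(D^{3/2})$, the theorem follows. ■

*Corollary 1:* As $\delta\to0$ and $k\delta\to\infty$, we have $\ln R(k,\delta)\sim\frac16k\delta\ln(1/\delta)$. Moreover, let $\delta=\delta(k)\le1/16$. Then $R(k,\delta)=k^{O(1)}$ if and only if $\delta=O(1/k)$, and $R_{\rm ac}(k,\delta)=k^{O(1)}$ if and only if $\delta=O((\ln k/k)^{2/3})$.

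*Proof:* The first statement combines Theorems 1 and 3. Both ratios are nondecreasing in $\delta$, so Theorems 1 and 2, applied at the stated scales, give the polynomial bounds. If $k\delta$ is unbounded, Theorem 3 applied with $\min(\delta,k^{-1/2})$ rules out a polynomial bound on $R$. If $k\delta^{3/2}/\ln k$ is unbounded, Theorem 4 does the same for $R_{\rm ac}$. ■

### B. Choosing Users Under the Wrong Model

Theorems 1 and 2 give bounds, known in advance, on the factor $h(I)/f(I)$ in the sandwich guarantee of [2]. We now show that the gap also affects the choice of users.

Consider $\delta$-bounded TAPM instances with budget $k$ and a positive optimum. Let $I_f$ and $I_h$ be optimal sets for $f$ and $h$. Define $W_h(k,\delta)$ as the supremum of $h(I_h)/h(I_f)$, and $W_f(k,\delta)$ as the supremum of $f(I_f)/f(I_h)$.

*Theorem 5:* For $k\ge1$ and $\delta\le1/2$, both $W_h(k,\delta)$ and $W_f(k,\delta)$ lie between $R(k-1,\delta)$ and $R(k,\delta)$. For acyclic instances, the same holds with $R_{\rm ac}$.

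*Proof:* Write $R=R(k,\delta)$. The upper bounds follow from
$$h(I_h)\le f(I_h)\le f(I_f)\le R\,h(I_f)\le R\,h(I_h)\le R\,f(I_h).$$

For the lower bounds, take a network and a set with $|I|\le k-1$ and $r=f(I)/h(I)$. We may assume $r>1$, since both losses are at least 1. Delete the nodes outside $S\cup I\cup\{t\}$. Add a new target $t'$ and an edge from $t$ to $t'$ of weight $a\le\delta$. Also add a new seed, and a path from it to $t'$ through a set $Y$ of $k$ new nodes. The last edge of this path has weight $b\le\delta$, and the others have weight $\delta$. This preserves acyclicity.

The set $Y$ has value $p=\delta^kb$ in both models. Every other feasible set has TLT value at most $af(I)$ and TIC value at most $ah(I)$. The set $I\cup\{t\}$ attains both values. By taking $a$ small, we can choose $b$ so that $p$ is any number between them.

If $p$ is slightly below $af(I)$, then $Y$ is not optimal for TLT, and the TIC loss approaches $r$. If $p$ is slightly above $ah(I)$, then $Y$ is the only optimal set for TIC, and the TLT loss approaches $r$. ■

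## VI. Conclusion and Future Work

We have bounded how much the TLT objective can exceed the TIC objective when incoming weights sum to at most 1 and each weight is at most $\delta$. As $\delta\to0$ and $k\delta\to\infty$, a series of cliques attains the worst ratio to leading order in the exponent, with constant $1/6$. For acyclic networks with $\delta\le1/16$, the exponent has order $k\delta^{3/2}$, apart from an additive $O(\ln(1/\delta))$. These ratios also govern the loss from optimizing the wrong model.

Our bounds concern the worst case, and they do not explain the much closer agreement observed on real data in [2]. We have not determined the exact power of $1/\delta$ when $k\delta$ stays bounded, the leading constant for acyclic networks, or the exact growth rate in $k$ for fixed $\delta$. These questions remain open.
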